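# Degree Sequence Reconstruction by Long Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace of an $n$-vertex graph is the subgraph left after each vertex is kept independently with probability $q$. Gandikota, Grootveld and Yang showed that the degree sequence can be recovered from $\exp\{\tilde O(n^{1/3})\}$ traces by exhaustive search, and from $\exp\{\tilde O(n^{1/2})\}$ traces in matching time. Each of their proofs rests on a separate theorem about extremal polynomials. We give a short, self-contained proof that $\exp\{\tilde O(n^{1/3})\}$ traces *and* time suffice. The decoder multiplies an estimate of the degree generating polynomial by an explicit Chebyshev window, inverts a discrete Fourier transform, and divides the window back out while rounding. The same decoder also yields their moment-based theorem, including its explicit constants.

## 1 Introduction

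Trace reconstruction asks how many randomly thinned copies of an object are needed to identify it. For binary strings, Holenstein, Mitzenmacher, Panigrahy and Wieder [HMPW08] obtained the bound $\exp\{\tilde O(n^{1/2})\}$ from the mean trace alone. De, O'Donnell and Servedio [DOS17] and Nazarov and Peres [NP17] lowered it to $\exp\{O(n^{1/3})\}$ by evaluating a generating polynomial on a short arc of the unit circle. Burudgunte, Valiant and Wang [BVW26] have since reached a quasipolynomial bound with richer statistics.

For graphs, McGregor and Sengupta [MS22] proved that full reconstruction can require exponentially many traces, which makes it natural to ask only for the degree sequence. Statistical estimators for it were studied by Frank [Fra80] and by Zhang, Kolaczyk and Spencer [ZKS15]. Gandikota, Grootveld and Yang [GGY26] proved two theorems on its exact recovery.

Their Theorem 4.1 uses $q^{-1}\exp\{O((n/q)^{1/3}\log^{2/3}n)\}$ traces. It reduces, by rejection sampling, to a theorem of Krishnamurthy, Mazumdar, McGregor and Pal on binomial mixtures [KMMP21, Theorem 8]. That theorem combines the Borwein–Erdélyi subarc inequality [BE97], a truncation of binomial tails, and a union bound over all candidate mixtures. A sub-exponential decoder for this method is left open in [GGY26]. Their Theorem 5.6 has such a decoder but uses $\exp\{\tilde O(n^{1/2})\}$ traces. It relies on degree moments, a theorem of Erdélyi [Erd16], and a linear program.

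In this work, we derive both theorems from one explicit polynomial.

### 1.1 Our Results

Our main result, Theorem 4.1, attains the trace complexity of [GGY26, Theorem 4.1], including its dependence on $q$ and $\log n$, with matching runtime. For fixed $q$, it therefore also improves the trace and time bounds of [GGY26, Theorem 5.6]. The only outside facts in the proof are the inequalities of Cauchy–Schwarz, Markov and Hoeffding.

**Polynomial Reconstruction.** Let $D(w)=\sum_v w^{\deg v}$. Traces give good estimates of $D$ on a short arc around $1$, whereas Fourier inversion needs the whole circle. We multiply $D$ by a polynomial $F$ with $F(0)=1$ that is so small off the arc that the missing values can be replaced by zero. This gives every coefficient of $FD$ with error below $1/2$. Long division by $F$, with rounding, then returns $D$ exactly.

**Degree Moments.** Giving the same decoder a Taylor polynomial of $D$ recovers [GGY26, Theorems 5.5 and 5.6] in their non-asymptotic form (Theorem 5.1). The main result does not depend on this application.

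**Relation to Earlier Arguments.** The $n^{1/3}$ proofs cited above show that any two candidates differ noticeably at some unspecified point of the arc. This step has short proofs by the maximum principle [NP17, Lemma 3.1] and by Mahler measure [DOS17, Theorem 5.2]. Even with those proofs, a further argument must find the right candidate, by exhaustive comparison or by a sequence of linear programs [HMPW08, DOS17]. Here a single formula replaces both the separation bound and the search. A second-moment identity replaces the tail truncation of [KMMP21] and removes its restriction $q=\Omega(\sqrt{\log n/n})$.

The ingredients have earlier sources. The generating-function identity and the choice of arc follow [DOS17, NP17, KMMP21]. The polynomial $F$ is Dolph's Chebyshev window [Dol46], and damping the unobserved part of a boundary is the idea behind Carleman's formulas [Aiz93]. Degree counts are also rounded one at a time in [GGY26, Theorem 5.5]. The closest decoder we know is that of Romanov and Ordentlich [RO19], who use a monic Chebyshev filter to unfold modulo samples of a bandlimited signal sequentially. Our contribution is to combine these ideas into a direct proof for traces.

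Section 2 sets up the estimator and Section 3 the decoder. Section 4 proves the main result, Section 5 treats moments, and Section 6 concludes.

## 2 Preliminaries

Let $G$ be a simple graph on $n\ge2$ vertices. As in [GGY26], both $n$ and the retention probability $q=1-p\in(0,1)$ are known. Logarithms are natural, $\lceil x\rfloor$ is the integer nearest to $x$, and runtime is counted in arithmetic operations. Throughout,
$$L:=\log(8n),\qquad\text{so that}\quad L\le 2n .$$
We use Hoeffding's inequality [Hoe63] in the following form. The average of $m$ independent random variables in $[0,M]$ exceeds its mean by $a>0$ or more with probability at most $e^{-2ma^2/M^2}$, and the same bound holds for the lower tail.

### 2.1 Degree-Sequence Traces

We record the degree sequence as $d=(d_0,\dots,d_{n-1})$, where $d_j$ counts the vertices of degree $j$ in $G$. From each trace we use only the corresponding vector $t=(t_0,\dots,t_{n-1})$ of degree counts.

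### 2.2 The Degree Polynomial

Define the degree polynomial and its estimator by
$$D(w):=\sum_{j=0}^{n-1}d_jw^j,\qquad Y_t(w):=\frac1q\sum_{i=0}^{n-1}t_i\Big(\frac{w-p}{q}\Big)^i .$$
Note that $|D(w)|\le n$ when $|w|=1$.

**Proposition 2.1.** *For every $w\in\mathbb C$ we have $\mathbb E\,Y_t(w)=D(w)$. If $|w|=1$, then*
$$\mathbb E\,|Y_t(w)|^2\le \frac{n^2}{q}\,e^{\,n|1-w|^2/q}.$$

*Proof.* Put $z=(w-p)/q$. Let $Z_v$ indicate that $v$ is retained, and let $X_v\sim\mathrm{Bin}(\deg v,q)$ count its retained neighbors. Then $Z_v$ and $X_v$ are independent, and $Y_t(w)=q^{-1}\sum_vZ_vz^{X_v}$. The first claim follows from $\mathbb E\,z^{X_v}=(p+qz)^{\deg v}=w^{\deg v}$.

If $|w|=1$, then $|w-p|^2=q^2+p|1-w|^2$, so $p+q|z|^2=1+p|1-w|^2/q$. By Cauchy–Schwarz,
$$\mathbb E\,|Y_t(w)|^2\le\frac n{q^2}\sum_v\mathbb E\big[Z_v|z|^{2X_v}\big]=\frac nq\sum_v\big(p+q|z|^2\big)^{\deg v}\le\frac{n^2}q\,e^{\,n|1-w|^2/q}.\qquad\square$$

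## 3 Polynomial Reconstruction

This section is deterministic. Fix $0<\theta\le2$, and set
$$k:=\lceil 8L/\theta^2\rceil,\qquad N:=n+k,\qquad A:=\{w\in\mathbb C: w^N=1,\ |1-w|\le\theta\}.$$
We will recover $d$ from approximate values of $D$ on $A$. The window is
$$F(w):=\lambda_+^k+\lambda_-^k,\qquad \lambda_\pm:=\frac{1+w\pm\sqrt{(1-w)^2+\theta^2w}}{2}.$$
Odd powers of the square root cancel in the binomial expansion, so $F(w)=\sum_iF_iw^i$ is a real polynomial of degree at most $k$.

**Lemma 3.1.** *We have $F_0=1$. For $|w|=1$,*
$$|F(w)|\le\begin{cases}1/(4n)&\text{if }|1-w|>\theta,\\[2pt] 4e^{4L/\theta}&\text{if }|1-w|\le\theta.\end{cases}$$

*Proof.* At $w=0$ the numbers $\lambda_\pm$ are $1$ and $0$, so $F_0=1$. At $w=e^{2i\varphi}$ we have $|1-w|=2|\sin\varphi|$, and the numbers $\lambda_\pm$ are
$$e^{i\varphi}\Big(\cos\varphi\pm\sqrt{\theta^2/4-\sin^2\varphi}\Big).$$
If $|1-w|>\theta$, the square root is imaginary, so $|\lambda_\pm|^2=1-\theta^2/4$. Hence $|F(w)|\le2e^{-k\theta^2/8}\le2e^{-L}=1/(4n)$.

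Otherwise $|\lambda_\pm|\le1+\theta/2\le2$, so $|F(w)|\le4(1+\theta/2)^{k-1}\le4e^{4L/\theta}$. $\square$

> **Algorithm 1:** $\mathrm{Divide}\big(n,\theta,(y_w)_{w\in A}\big)$
>
> For $s=0,1,\dots,n-1$, compute
> $$\hat c_s:=\operatorname{Re}\frac1N\sum_{w\in A}F(w)\,y_w\,w^{-s},\qquad \hat d_s:=\Big\lceil\,\hat c_s-\sum_{j<s}F_{s-j}\,\hat d_j\Big\rfloor .$$
> Return $\hat d$.

**Theorem 3.2.** *Algorithm 1 returns $d$ whenever*
$$\frac1N\sum_{w\in A}|y_w-D(w)|\le e^{-7L/\theta}.\tag{1}$$

*Proof.* Let $c_s$ be the coefficient of $w^s$ in $FD$. Since $\deg(FD)<N$,
$$c_s=\frac1N\sum_{w^N=1}F(w)D(w)w^{-s}.$$
Apply Lemma 3.1 separately to the roots outside $A$ and to those inside $A$. As $e^{L/\theta}\ge\sqrt{8n}\ge4$, we get
$$|\hat c_s-c_s|\le\frac1{4n}\cdot n+4e^{4L/\theta}\cdot e^{-7L/\theta}\le\frac14+\frac1{16}<\frac12 .$$
Because $F_0=1$, we also have $d_s=c_s-\sum_{j<s}F_{s-j}d_j$. So if $\hat d_j=d_j$ for all $j<s$, the number rounded at step $s$ differs from the integer $d_s$ by less than $1/2$. Induction on $s$ finishes the proof. $\square$

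The algorithm takes $\mathrm{poly}(N)$ operations. The margin between $5/16$ and $1/2$ leaves room for round-off, and errors do not accumulate because each $\hat d_s$ is exact.

## 4 Degree Sequence Reconstruction: Sample Means

It remains to choose $\theta$ so as to balance the exponent $n\theta^2/q$ of Proposition 2.1 against the exponent $L/\theta$ in (1).

**Theorem 4.1.** *Let $n\ge2$, let $q,\delta\in(0,1)$, and put $R:=(n/q)^{1/3}\log^{2/3}(8n)$. The degree sequence of any $n$-vertex graph can be recovered with probability at least $1-\delta$ from*
$$m=\Big\lceil\frac{16n^2}{q}\,e^{15R}\Big\rceil\cdot\big\lceil8\log(1/\delta)\big\rceil$$
*degree-sequence traces, in time $m\cdot\mathrm{poly}(n/q)$.*

*Proof.* Take $\theta=(qL/n)^{1/3}\le2$. Then $n\theta^2/q=L/\theta=R$ and $N=O(n/q)$. For $w\in A$, let $y_w$ be the average of $Y_t(w)$ over a batch of $m_0=\lceil16n^2e^{15R}/q\rceil$ traces. By Proposition 2.1,
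$$\mathbb E\,|y_w-D(w)|\le\Big(\frac{\mathbb E\,|Y_t(w)|^2}{m_0}\Big)^{1/2}\le\Big(\frac{n^2e^R}{qm_0}\Big)^{1/2}\le\frac14e^{-7R}.$$
Since $|A|\le N$, Markov's inequality shows that (1) holds with probability at least $3/4$. In that event Algorithm 1 returns $d$.

Repeat on $b=\lceil8\log(1/\delta)\rceil$ independent batches and output the majority answer. By Hoeffding's inequality, this fails with probability at most $e^{-b/8}\le\delta$. $\square$

Since $\log n\le R$, taking $\delta=1/n$ gives
$$m=\frac1q\exp\Big\{O\Big((n/q)^{1/3}\log^{2/3}n\Big)\Big\}$$
with an absolute implied constant. This is the bound of [GGY26, Theorem 4.1]. For fixed $q$, the runtime is $\exp\{\tilde O(n^{1/3})\}$ as well.

## 5 Degree Sequence Reconstruction: Degree Moments

The first $K$ degree moments are the sums $\sum_jj^\ell d_j$ for $0\le\ell<K$. A triangular change of basis converts them to and from the integers
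$$b_\ell:=\sum_j\binom j\ell d_j,\qquad 0\le \ell<K,$$
which are the first $K$ Taylor coefficients of $D$ at $1$.

**Theorem 5.1.** *Let $n\ge2$, let $q,\delta\in(0,1)$, and put $K:=\lceil8\sqrt{n\log(8n)}\,\rceil$.*

1. *The degree sequence can be computed from its first $K$ moments in time $\mathrm{poly}(n)$.*
2. *These moments, and hence the degree sequence, can be recovered with probability greater than $1-\delta$ from any $m>2(n/q)^{2K}\log(2K/\delta)$ traces, in time $m\cdot\mathrm{poly}(n)$.*

*Proof.* For the first part, take $\theta=\sqrt{L/n}\le2$ and $S=\sqrt{nL}$. Then $n\theta=L/\theta=S$ and $N=9n$. For $w\in A$, put $y_w=\sum_{\ell<K}b_\ell(w-1)^\ell$. The segment from $1$ to $w$ lies in the closed unit disk, where $|D^{(K)}|\le n^{K+1}$. Taylor's formula with integral remainder gives
$$|y_w-D(w)|\le\frac{n(n\theta)^K}{K!}\le n\Big(\frac{eS}K\Big)^K\le ne^{-8S}\le e^{-7S},$$
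where we used $K\ge8S$, $e^2<8$ and $\log n\le S$. Thus (1) holds, and Algorithm 1 returns $d$.

For the second part, compare coefficients of $(w-1)^\ell$ in $\mathbb E\,Y_t(w)=D(w)$. This shows that $q^{-\ell-1}\sum_i\binom i\ell t_i$ has mean $b_\ell$. For $\ell<K$ this statistic lies in $[0,(n/q)^K]$. By Hoeffding's inequality, its sample mean fails to round to $b_\ell$ with probability at most $2\exp\{-\tfrac m2(q/n)^{2K}\}<\delta/K$. A union bound over $\ell$ completes the proof. $\square$

**Remark 5.2.** Theorems 5.5 and 5.6 of [GGY26] use $K'=\lceil13\sqrt{(n-1)\log(2n)}+5\rceil$ moments and $(2n/q)^{2K'+2}\log(K'/\delta)$ traces. Theorem 5.1 meets both budgets because $K\le K'$. Indeed, $(K,K')$ equals $(19,21)$ for $n=2$ and $(25,30)$ for $n=3$. For $n\ge4$ we have $nL\le\frac{20}9(n-1)\log(2n)$, and $64\cdot\frac{20}9<13^2$. If only uniqueness is wanted, [GJST26, Lemma 11] gives a smaller constant.

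## 6 Conclusion

Both degree sequence reconstruction theorems of [GGY26] follow from one decoder. An arc of width about $n^{-1/3}$ suits sample means, and an arc of width about $n^{-1/2}$ suits exact moments. The first choice also supplies the sub-exponential decoder that was missing at $\exp\{\tilde O(n^{1/3})\}$ traces. We have not revisited the separate results of [GGY26] on edge counts or their lower bound on the number of moments.

**Open Problems:** A wide gap separates Theorem 4.1 from the $\Omega(n^2)$ lower bound of [GGY26, Theorem 3.2]. Our decoder sees only the average degree counts of each batch. It would be interesting to know whether correlations between degrees within a trace can lower the exponent $1/3$.
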